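# Evolutionary Algorithms Do Not Need the Submodularity Ratio: Maximizing Approximately Submodular Minus Modular Functions with a Nearly Linear Number of Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms (EAs) are meant to need little more than the ability to evaluate solutions. This paper studies their performance for maximizing $g-c$ over subsets of at most $k$ out of $n$ items, where $g$ is non-negative and monotone with submodularity ratio $\gamma$, and $c$ is non-negative and modular. Qian proved that the multi-objective EA GSEMO, when given $\gamma$, reaches the value $(1-e^{-\gamma})g(x^*)-c(x^*)$ in $O(n^2(\log n+k))$ expected evaluations, where $x^*$ is an optimal solution.

We prove that an EA that knows nothing about $\gamma$ reaches the same value, without any loss, in $O(n\log^2(k/\gamma)\log(2/\gamma))$ expected evaluations. The best previous bound for this guarantee was $O(nk)$, and it required $\gamma$. We also improve the analysis of the GSEMO itself. For $\gamma\ge k^{-O(1)}$, it needs only $O(n^2\log n)$ expected evaluations, and only $O(nK)$ when it starts from the empty set and discards solutions larger than $K\ge k$. Both bounds are tight for a wide range of $k$.

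## 1 Introduction

Evolutionary algorithms (EAs) are popular because they ask little of the problem to be solved. A theory of this generality should cover whole problem classes, and it should not rely on information that a user does not have. Submodular optimization has become a main setting for such a theory.

Friedrich and Neumann (2015) showed that the GSEMO finds a $(1-1/e)$-approximation for monotone submodular maximization under a size constraint $k$ in $O(n^2(\log n+k))$ expected time. If it starts from the empty set and rejects infeasible solutions, their argument gives $O(nk^2)$, a bound still used in recent work (Wigney and Neumann, 2026). Crawford (2021) obtained $O(nk\log\frac1\epsilon)$, and $O(n\log\frac1\epsilon)$ with biased parent selection, for a guarantee that holds in expectation and loses $\epsilon$. Neumann and Witt (2023) reached the exact ratio with high probability in $O(nk\log n)$ time by selecting parents from a sliding window.

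These works concern monotone objectives. When items have costs, the problem becomes

$$\max\ g(x)-c(x)\qquad\text{s.t.}\qquad |x|\le k, \tag{1}$$

where $g$ is non-negative and monotone with submodularity ratio $\gamma$, and $c$ is non-negative and modular. Building on Sviridenko et al. (2017) and Feldman (2021), Harshaw et al. (2019) designed the distorted greedy algorithm. It uses $O(nk)$ evaluations and finds a feasible $x$ with

$$g(x)-c(x)\ \ge\ (1-e^{-\gamma})\,g(x^*)-c(x^*), \tag{2}$$

where $x^*$ is optimal. They also showed that polynomially many evaluations cannot improve the factor $1-e^{-\gamma}$ by a constant. The main theorem of Qian (2019) states that the GSEMO with a distorted objective achieves Eq. (2) in $O(n^2(\log n+k))$ expected time. For the version without a size constraint, Zhu et al. (2024) gave a nearly linear algorithm with an $\epsilon$-dependent loss.

The distorted greedy algorithm and Qian's GSEMO both take $\gamma$ as an input, although $\gamma$ is a minimum over exponentially many pairs of sets. If they are given a lower bound instead, their proven guarantee drops accordingly. Harshaw et al. (2019) therefore proposed a sweep over $O(\frac1\epsilon\log\frac1\epsilon)$ candidate ratios, which loses $O(\epsilon)g(x^*)$. For constant $\gamma$ this loss could be absorbed by taking $\epsilon$ of order $1/k$, but at the price of $\Omega(k)$ complete runs.

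In this paper, we improve Qian's theorem in two ways, summarized in Table 1.

- **The ratio $\gamma$ is not needed (Theorem 1).** A restarted (1+1)-EA, which we call the guess-elimination EA (GEEA), achieves Eq. (2) for the true, unknown $\gamma$ in $O(n\log^2(k/\gamma)\log(2/\gamma))$ expected evaluations. To our knowledge, no $o(nk)$ bound for Eq. (2) was known even when $\gamma$ is given.
- **The GSEMO is faster than was known (Theorems 2 and 3).** The term $k$ in Qian's bound can be replaced by $\min\{k,1+\log_k(1/\gamma)\}$. We complement this with lower bounds.

**Table 1.** Results for problem (1) with constant $\gamma$. The bounds for EAs are expectations. GSEMO$_{k+2}$ is the variant used in Qian's experiments.

| Algorithm | Needs $\gamma$ | Guarantee | Evaluations |
|---|---|---|---|
| Distorted greedy (Harshaw et al., 2019) | yes | Eq. (2) | $O(nk)$ |
| Its stochastic version | yes | loses $\epsilon g(x^*)$, in expectation | $O(n\log\frac1\epsilon)$ |
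| Its stochastic version with the sweep | no | loses $\epsilon g(x^*)$, in expectation | $O(\frac n\epsilon\log^2\frac1\epsilon)$ |
| GSEMO (Qian, 2019) | yes | Eq. (2) | $O(n^2(\log n+k))$ |
| GSEMO (this work) | yes | Eq. (2) | $O(n^2\log n)$ |
| GSEMO$_{k+2}$ (this work) | yes | Eq. (2) | $O(nk)$ |
| **GEEA (this work)** | **no** | Eq. (2) | $O(n\log^2k)$ |

Several ingredients come from earlier work. The growing weight on $g$ is due to Feldman (2021) and Harshaw et al. (2019), and guessing the cost of an optimum is due to Sviridenko et al. (2017). Averaging over $k$ candidate items, instead of waiting for the best one, appears in Buchbinder et al. (2014), Mirzasoleiman et al. (2015) and Crawford (2021). Cutting at a centerpoint is a known method of convex optimization (see Basu and Oertel, 2017). The main new steps are Lemma 3, which makes such cuts work although the guarantee is not quasi-concave in the unknown parameters, and the population potential of Lemma 5.

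Section 2 defines the problem, and Section 3 describes the algorithms. Section 4 contains the analysis, and Section 5 concludes.

## 2 Approximately Submodular Minus Modular Maximization with a Size Constraint

We identify subsets of $V=\{v_1,\dots,v_n\}$ with vectors in $\{0,1\}^n$. The empty and full sets are $\mathbf 0$ and $\mathbf 1$. We write $x+v$ for $x\cup\{v\}$ and $t^+$ for $\max\{t,0\}$. A function $g$ is monotone if $x\subseteq x'$ implies $g(x)\le g(x')$. A function $c$ is modular if $c(x)=\sum_{v\in x}c(v)$.

**Definition 1 (Submodularity Ratio; Das and Kempe, 2011; Harshaw et al., 2019).** The submodularity ratio of a monotone function $g$ is the largest $\gamma\in[0,1]$ such that, for all $x\subseteq x'$,

$$\sum_{v\in x'\setminus x}\big(g(x+v)-g(x)\big)\ \ge\ \gamma\,\big(g(x')-g(x)\big).$$

We study problem (1) with $\gamma>0$ and $k\ge2$; the other cases of Eq. (2) are trivial. A solution is *feasible* if $|x|\le k$. One evaluation returns $g(x)$ and $c(x)$. As in Qian (2019), the *running time* is the number of evaluations until the algorithm first holds a feasible solution of the required quality.

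We assume that $V$ contains $2k$ dummy items, which never affect $g$ or $c$. Qian (2019) makes this assumption with $k$ items. It is without loss of generality, since dummies can be added and later deleted from the output. Doing so leaves $\gamma$ unchanged and at most triples $n$.

Our upper bounds hold for a family of targets. For a feasible $o$ and $\beta\in(0,1]$, let

$$\Gamma(o,\beta)=(1-e^{-\beta\gamma})\,g(o)-\beta\,c(o).$$

Eq. (2) is the case $o=x^*$, $\beta=1$. Some $\beta<1$ gives a strictly larger target whenever $c(o)>\gamma e^{-\gamma}g(o)$. For submodular $g$, Deng et al. (2024) proved these guarantees for the distorted greedy algorithm, with cost coefficient $\beta+1/k$.

## 3 Evolutionary Algorithms

Both algorithms use bit-wise mutation, which flips each bit independently with probability $1/n$. It flips one prescribed bit and no other with probability at least $1/(en)$.

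### 3.1 The GSEMO

Let $q=1-\gamma/k$. Following Qian (2019), the GSEMO maximizes the two objectives

$$f_1(x)=q^{k-|x|}g(x)-c(x)+\frac{|x|}{k}c(\mathbf 1),\qquad f_2(x)=-|x|.$$

A solution $x'$ *weakly dominates* $x$, written $x'\succeq x$, if it is at least as good in both objectives. It *dominates* $x$ if it is also strictly better in one.

The population $P$ starts with one uniformly random solution. Each iteration mutates a uniformly chosen member and counts as one evaluation. Unless some member dominates the offspring, the offspring enters $P$ and the members that it weakly dominates are removed. Hence $P$ has at most one member of each size.

For $k\le K\le n$, GSEMO$_K$ denotes the variant that starts from $\mathbf 0$ and discards offspring of size greater than $K$.

### 3.2 The Guess-Elimination EA

For $|x|<k$ and $w\in(0,1]$, let $A(x,w)$ be a set of $k$ items $v\notin x$ with the largest values of

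$$w\big(g(x+v)-g(x)\big)-c(v),$$

and let $m(x,w)$ be the sum of these $k$ values. Given $g(x)$, computing $m(x,w)$ takes at most $n$ evaluations.

**Definition 2 (Guess).** A *guess* is a triple $z=(a,r,b)$ with $a,b\ge0$ and $0<r\le1$. A pair $(x,w)$ *refutes* $z$ if

$$m(x,w)<w\big(a-r\,g(x)\big)-b. \tag{3}$$

A guess that no pair refutes is *valid*. The *value* of $z$ is $\Theta(z)=\rho(r)a-b$, where

$$\rho(r)=\frac1k\sum_{l=0}^{k-1}\Big(1-\frac rk\Big)^l=\frac{1-(1-r/k)^k}{r}.$$

A guess stands for the unknown triple $(\gamma g(x^*),\gamma,c(x^*))$. In these coordinates, the right side of Eq. (3) is linear in $z$.

A *schedule* is a sequence of guesses $z_i=(a_i,r_i,b_i)$ for $i=0,\dots,k-1$. Given a schedule and a tolerance $\sigma>0$, define for $0\le i\le k$ and feasible $x$

$$w_i=\prod_{l=i}^{k-1}\Big(1-\frac{r_l}k\Big),\qquad t_i=\frac1k\sum_{l=0}^{i-1}(w_{l+1}a_l-b_l),\qquad h(x)=w_{|x|}\,g(x)-c(x)-t_{|x|}+\sigma. \tag{4}$$

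Thus $w_k=1$ and $t_0=0$. The schedule aims at the objective value $t_k$, and $h(x)$ measures how far $x$ is ahead of it. A *trial* runs a (1+1)-EA with fitness $F(x)=e^{|x|/k}h(x)$.

**Algorithm 1: Trial**

*Input:* a schedule and a tolerance $\sigma$.

1. Set $x\leftarrow\mathbf 0$.
2. If $g(x)-c(x)\ge t_k-\sigma$, return "success" and $x$.
3. With probability $1/n$, compute $m(x,w_{|x|+1})$. If it was computed and $(x,w_{|x|+1})$ refutes $z_{|x|}$, return this pair.
4. Create $x'$ from $x$ by bit-wise mutation. If $|x'|\le k$ and $F(x')\ge F(x)$, set $x\leftarrow x'$.
5. Go to line 2.

Schedules are chosen with the centerpoint theorem (Rado, 1946): for every non-empty finite $H\subset\mathbb R^3$, there is a point such that every closed half-space containing it contains at least $|H|/4$ points of $H$. Such a *centerpoint* lies in the convex hull of $H$, since otherwise a separating half-space would contain no point of $H$.

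**Algorithm 2: GEEA**

*Input:* $g$, $c$ and $k$. The output at any time is the best recorded solution.

1. Record a solution of size at most 1 that maximizes $g-c$, and let $\Lambda\ge0$ be its objective value. If $\Lambda=0$, stop.
2. For $s=1,\ 0.95,\ 0.95^2,\dots$, perform a *stage* consisting of lines 3 and 4.
3. Set $B=5k\Lambda/s$, $\sigma=s\Lambda/(32k)$ and $N=\lceil B/\sigma\rceil$. Let $H$ be the grid of $(N+1)^3$ guesses obtained by dividing each side of $[0,B]\times[0.95s,s]\times[0,B]$ into $N$ equal parts.
4. While $H\ne\emptyset$:
   - (a) Let $H'$ consist of the $\lceil|H|/2\rceil$ guesses of $H$ with the largest values.
   - (b) Sort $H'$ by increasing $a/r$. Let $H_-$ and $H_+$ be its first and last $\lceil|H'|/2\rceil$ guesses, and let $z_-$ and $z_+$ be centerpoints of these sets.
   - (c) Run a trial with tolerance $\sigma$, using $z_i=z_-$ for $i<\lfloor k/2\rfloor$ and $z_i=z_+$ otherwise.
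   - (d) If it succeeds, record its solution and delete from $H$ all guesses of value at most $t_k$. Otherwise, delete all guesses refuted by the returned pair.

Maintaining $H$ requires no evaluations. It takes a number of arithmetic operations polynomial in $k/s$, which we have not tried to make small.

## 4 Theoretical Analysis

We first state the main result. Note that the GEEA depends on none of $\gamma$, $o$ and $\beta$.

**Theorem 1.** *For every feasible $o$ and every $\beta\in(0,1]$, the expected running time of the GEEA until it records a feasible $x$ with $g(x)-c(x)\ge\Gamma(o,\beta)$ is*

$$O\Big(n\,\log^2\frac{k}{\beta\gamma}\,\log\frac{2}{\beta\gamma}\Big).$$

*In particular, it achieves Eq. (2) in $O(n\log^2(k/\gamma)\log(2/\gamma))$ expected running time.*

The proof uses three lemmas. Lemma 1 shows that the true parameters form a valid guess. Lemma 2 bounds the cost of a trial. Lemma 3 shows that a successful trial removes at least half of the guesses.

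We repeatedly use the additive drift argument (He and Yao, 2001): for a monotone process, the expected total change up to a stopping time equals the expected sum of the conditional expected one-step changes. We also use the elementary estimates

$$1-u\le e^{-u-u^2/2}\quad(0\le u<1),\qquad e^{-r}-e^{-r-u}\ge\frac{u-u^2/2}{e}\ge\frac{2u}7\quad\Big(0\le r\le1,\ 0\le u\le\frac14\Big). \tag{5}$$

The first lemma is an averaged form of Lemma 2 of Harshaw et al. (2019) and Lemma 2 of Qian (2019).

**Lemma 1.** *For every feasible $o$ and $\beta\in(0,1]$, the guesses $(\beta\gamma g(o),\beta\gamma,\beta c(o))$ and $(0,\gamma,0)$ are valid. Moreover, for any schedule and any $x$ with $|x|=i<k$, if $(x,w_{i+1})$ does not refute $z_i$, then*

$$\sum_{v\in A(x,w_{i+1})}\big(h(x+v)-h(x)\big)\ \ge\ 0. \tag{6}$$

*Proof.* Let $|x|<k$. At least $k$ dummy items lie outside $x$, so $m(x,w)\ge0$. This shows that $(0,\gamma,0)$ is valid. Next, pad $o\setminus x$ with such dummies to a set of $k$ items. By Definition 1, monotonicity and $c\ge0$,

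$$m(x,w)\ \ge\ w\gamma\big(g(x\cup o)-g(x)\big)-c(o\setminus x)\ \ge\ w\gamma\big(g(o)-g(x)\big)-c(o).$$

Since $m(x,w)\ge\beta\,m(x,w)$, the first guess is valid too.

Finally, $w_{i+1}-w_i=w_{i+1}r_i/k$, and so for $v\notin x$,

$$h(x+v)-h(x)=w_{i+1}\big(g(x+v)-g(x)\big)-c(v)-\frac1k\Big(w_{i+1}\big(a_i-r_ig(x)\big)-b_i\Big).$$

Summing over the $k$ items of $A(x,w_{i+1})$ gives Eq. (6). $\square$

**Lemma 2.** *Suppose that $\sigma\le B$ and $a_i\le B$ for all $i$. Then a trial ends after $O(n\log(2B/\sigma))$ expected evaluations, whether or not its guesses are valid.*

*Proof.* We have $F(\mathbf 0)\ge\sigma$, and the fitness of the current solution $x$ never decreases. Hence $h(x)>0$. If the trial does not stop in line 2, then $w_{|x|}g(x)-c(x)\le g(x)-c(x)<t_k-\sigma$, so

$$0<h(x)<t_k-t_{|x|}\le B.$$

This implies $F(x)<eB$. It also implies $|x|<k$, so line 3 is well defined. We distinguish two kinds of iterations that pass line 2.

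(1) The pair $(x,w_{|x|+1})$ refutes $z_{|x|}$. Such an iteration ends the trial with probability $1/n$. There are therefore at most $n$ of them in expectation.

(2) The pair does not refute $z_{|x|}$. For $v\in A(x,w_{|x|+1})$, put $\lambda_v=F(x+v)/F(x)$. By Eq. (6),

$$\sum_v\lambda_v\ge ke^{1/k}\ge k+1,\qquad\text{and hence}\qquad\sum_v(\lambda_v-1)^+\ge1.$$

Consider the non-decreasing potential $\Psi=\ln\min\{F(x),2eB\}$. Since $F(x)<eB$, the offspring $x+v$ raises $\Psi$ by at least

$$\ln\big(1+\min\{(\lambda_v-1)^+,1\}\big)\ \ge\ \tfrac12\min\{(\lambda_v-1)^+,1\}.$$

These bounds sum to at least $1/2$, so the expected increase of $\Psi$ is at least $1/(2en)$. Its total increase is at most $\ln(2eB/\sigma)$. There are therefore at most $2en\ln(2eB/\sigma)$ such iterations in expectation.

Given the past, each iteration uses at most $1+n\cdot\frac1n=2$ evaluations in expectation. The lemma follows. $\square$

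**Lemma 3.** *Let $0<s\le1$, and let $H_-,H_+$ be non-empty finite sets of guesses with $r\in[0.95s,s]$. Suppose that, for some $\theta\ge0$, we have $a/r\le\theta$ on $H_-$ and $a/r\ge\theta$ on $H_+$. Let $z_-$ and $z_+$ lie in the convex hulls of $H_-$ and $H_+$, respectively. Then the schedule in line 4(c) satisfies*

$$t_k\ \ge\ \min_{z\in H_-\cup H_+}\Theta(z).$$

*Proof.* Call the indices $i<\lfloor k/2\rfloor$ *early* and the others *late*. Let $W_-$ and $W_+$ be the averages of $w_{i+1}$ over the early and the late indices. We first show that

$$W_-\le\rho(r)\le W_+\qquad\text{for all }r\in[0.95s,s]. \tag{7}$$

Put $p=1-s/k$ and $l=k-1-i$. Both $w_{i+1}$ and $(1-r/k)^l$ are products of $l<k$ factors from $[p,\ p+s/(20k)]\subseteq[0,1]$. Hence both lie in $[p^l,\ p^l+s/20]$. In particular, $\rho(s)\le\rho(r)\le\rho(s)+s/20$.

Since $p^{k-1}\ge1/e$, the sequence $p^l+ls/(ek)$ is non-increasing for $0\le l\le k-1$. Compare its average over each block with its overall average. The average of $p^l$ over the late indices exceeds $\rho(s)$ by at least $\frac{s}{ek}\cdot\frac{\lfloor k/2\rfloor}{2}$. The average over the early indices is below $\rho(s)$ by at least $\frac{s}{ek}\cdot\frac{\lceil k/2\rceil}{2}$. Both margins are at least $s/(6e)>s/20$. Thus $W_+\ge\rho(s)+s/20$ and $W_-\le\rho(s)$, which proves Eq. (7).

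Now draw an index $i$ uniformly. If it is early, set $W=W_-$ and draw $(a,r,b)$ from a distribution on $H_-$ with mean $z_-$. If it is late, do the same with $W_+$, $H_+$ and $z_+$. By Eq. (4),

$$t_k=\mathbb E[Wa-b],\qquad \mathbb E[Wr]=\sum_{i=0}^{k-1}\frac{w_{i+1}r_i}{k}=1-w_0.$$

By Eq. (7) and the choice of $\theta$, we always have $(W-\rho(r))(a-\theta r)\ge0$. Therefore

$$t_k-\mathbb E[\Theta(a,r,b)]=\mathbb E\big[(W-\rho(r))\,a\big]\ \ge\ \theta\,\mathbb E\big[(W-\rho(r))\,r\big]=\theta\Big(\mathbb E\big[(1-r/k)^k\big]-w_0\Big).$$

Jensen's inequality and the AM–GM inequality give

$$\mathbb E\big[(1-r/k)^k\big]\ \ge\ \big(1-\mathbb E[r]/k\big)^k\ \ge\ \prod_{i=0}^{k-1}(1-r_i/k)=w_0.$$

So $t_k\ge\mathbb E[\Theta(a,r,b)]$, and the lemma follows. $\square$

**Proof of Theorem 1.** Write $\Gamma=\Gamma(o,\beta)$ and $G=g(o)$. If $\Gamma\le\Lambda$, line 1 already achieves the target. Assume that $\Gamma>\Lambda$, and consider the valid guess

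$$z^*=(a^*,r^*,b^*)=(\beta\gamma G,\ \beta\gamma,\ \beta c(o)).$$

We first bound its coordinates. From $a^*-b^*\ge\Gamma>\Lambda$ we get $a^*>\Lambda$ and $a^*>b^*$. The definition of $\Lambda$ gives $m(\mathbf 0,1)\le k(\Lambda-g(\mathbf 0))$. Since $(\mathbf 0,1)$ does not refute $z^*$, it follows that $a^*-b^*\le k\Lambda$. On the other hand, $\Gamma>0$ gives

$$a^*-b^*\ \ge\ (r^*-1+e^{-r^*})G\ \ge\ (r^*)^2G/3=r^*a^*/3.$$

Hence $0<a^*\le3k\Lambda/r^*$. In particular $\Lambda>0$, and the algorithm does not stop in line 1.

Consider the stage with $0.95s<r^*\le s$. The bounds above place $z^*$ in the box of line 3. By Eq. (5), $(1-r^*/k)^k\le e^{-r^*-(r^*)^2/(2k)}$, and

$$\Theta(z^*)-\Gamma=\Big(e^{-r^*}-(1-r^*/k)^k\Big)G\ \ge\ \frac{r^*a^*}{7k}\ \ge\ \frac{s\Lambda}{8k}=4\sigma.$$

Round $a^*$ down, and $r^*$ and $b^*$ up, to obtain a grid point $\hat z$. This cannot increase the right side of Eq. (3), so $\hat z$ is valid. On $(0,1]$, the function $\rho$ is 1-Lipschitz and at most 1. Each of the three roundings therefore lowers the value by at most $B/N\le\sigma$, and $\Theta(\hat z)\ge\Gamma+\sigma$.

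When this stage ends, $\hat z$ has been deleted. Since it is valid, it was deleted after a successful trial with $t_k\ge\Theta(\hat z)$. That trial recorded a feasible $x$ with

$$g(x)-c(x)\ \ge\ t_k-\sigma\ \ge\ \Gamma.$$

It remains to bound the time. We claim that every trial, in any stage, deletes at least $|H|/16$ guesses.

(1) The trial succeeds. By Lemma 3, $t_k\ge\min_{z\in H'}\Theta(z)$. So all of $H\setminus H'$ and at least one guess of $H'$ are deleted. These make up at least half of $H$.

(2) The trial returns a pair $(x,w)$ that refutes $z_-$ or $z_+$, say $z_+$. Consider the guesses at which the right side of Eq. (3) is at least as large as at $z_+$. They are all refuted, and they are the guesses in a closed half-space containing $z_+$. Hence at least $|H_+|/4\ge|H|/16$ guesses are deleted.

Since $B/\sigma=160k^2/s^2$, a stage has $O(\log(k/s))$ trials. By Lemma 2, each takes $O(n\log(k/s))$ expected evaluations. There are $O(\log(2/(\beta\gamma)))$ stages up to and including the one considered above, and all of them have $s\ge\beta\gamma$. Multiplying these bounds proves the theorem. $\square$

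The proof shows why a schedule uses two centerpoints. The value $\Theta$ is not quasi-concave. Already for $k=2$ it equals $a-ar/4-b$, and the midpoint of two guesses of equal value is worse than both if the one with larger $a$ has smaller $r$. Success at a single centerpoint might therefore delete nothing. Using the guesses with small $a/r$ first recovers this loss.

The proof also gives a stopping rule. Suppose that a lower bound $\gamma_0\le\gamma$ is available, however crude, and that the GEEA stops after the stages with $s\ge\gamma_0$. Its output then satisfies Eq. (2) with certainty, and for the true $\gamma$. The bound $\gamma_0$ affects only the logarithmic factors in the expected number of evaluations.

### 4.1 The GSEMO Does Not Pay the Factor $k$

We now return to the algorithm analyzed by Qian (2019), which is given $\gamma$. That analysis waits $\Theta(k)$ times for one particular mutation of one particular member. We instead measure the progress made by $k$ mutations of many members at once.

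**Theorem 2.** *Let $L=\min\{k,\ 1+\log_k(1/\gamma)\}$. For every feasible $o$ and every $\beta\in[1/k,1]$, the expected running time until the population contains a feasible $x$ with $g(x)-c(x)\ge\Gamma(o,\beta)$ is $O(n^2(\log n+L))$ for the GSEMO and $O(nKL)$ for GSEMO$_K$.*

Write $G=g(o)$, $C=c(o)$ and $\Gamma=\Gamma(o,\beta)$. Call a feasible solution *good* if $g(x)-c(x)\ge\Gamma$. If $G=0$, then $\mathbf 0$ is good, so the two lemmas below assume $G>0$.

For the analysis only, take the schedule with $z_i=(\gamma G,\gamma,C)$ if $\gamma q^{k-i-1}G\ge C$, and $z_i=(0,\gamma,0)$ otherwise. Its guesses are valid by Lemma 1, and

$$w_i=q^{k-i},\qquad t_{i+1}-t_i=\tfrac1k\big(\gamma q^{k-i-1}G-C\big)^+.$$

Put $\sigma=\gamma^2G/(8k^2)$ and $\mu=\gamma G/(8k)$. For feasible $x$, define $y(x)=|x|+h(x)/\mu$.

**Lemma 4.** *On feasible solutions, $y$ has the following properties.*

- *(a) If $x'\succeq x$, then $y(x')\ge y(x)$.*
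- *(b) $y(\mathbf 0)\ge\gamma/k$.*
- *(c) If $|x|<k$, then $\sum_{v\in A(x)}(y(x+v)-y(x))\ge k$, where $A(x)=A(x,w_{|x|+1})$.*
- *(d) If $x$ is not good, then $y(x)<|x|+8(k-|x|)$.*

*Proof.* We have

$$\mu\,y(x)=f_1(x)+\sigma-\sum_{i<|x|}\Big(t_{i+1}-t_i+\frac{c(\mathbf 1)}k-\mu\Big).$$

Since $c(\mathbf 1)\ge C$ and $q^{k-1}\ge1/e$, each summand is at least $\gamma G/(ek)-\mu\ge0$. This proves (a). Property (b) follows from $h(\mathbf 0)\ge\sigma$, and (c) from Eq. (6).

For (d), write $\beta k=j+\theta$ with an integer $j\ge1$ and $\theta\in[0,1)$. In $t_k=\frac1k\sum_{l<k}(\gamma q^lG-C)^+$, keep the first $j$ terms and a fraction $\theta$ of the next. By Eq. (5),

$$t_k\ \ge\ \Big(1-q^j\big(1-\tfrac{\theta\gamma}{k}\big)\Big)G-\beta C\ \ge\ \big(1-e^{-\beta\gamma-\gamma^2/(2k^2)}\big)G-\beta C\ \ge\ \Gamma+\sigma.$$

If $x$ is not good, it follows that $h(x)<\Gamma+\sigma-t_{|x|}\le t_k-t_{|x|}\le8\mu(k-|x|)$. $\square$

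Call a population *unfinished* if it contains $\mathbf 0$ and no good solution. For such a population and each integer $j\ge0$, let $x_j$ maximize $y$ among the members of size at most $\min\{j,k\}$, with ties broken towards smaller size. Let $\alpha=(\ln k)/k$, so that $e^\alpha<3/2$. Define

$$S_j=\big(y(x_j)-j\big)^+,\qquad u_j=e^{\alpha j}S_j,\qquad U=\sum_ju_j,\qquad M=\max_ju_j,\qquad\Phi=\ln U+\ln M.$$

By Lemma 4, $S_j<8k$ for all $j$, and $S_j=0$ for $j\ge8k$. Hence $\gamma/k\le M\le U\le64k^{10}\le k^{16}$. For a population with a good solution, set $\Phi=33\ln k$. By Lemma 4(a), no $S_j$ decreases while the population is unfinished. So $\Phi$ is non-decreasing up to the time when a good solution enters.

We say that $x$ *owns* $j$ if $x=x_j$ and $S_j>0$. The indices owned by $x$ form an interval $I(x)$ that starts at $|x|$. An owner has $y(x)>|x|$, so $|x|<k$ by Lemma 4(d). A *move* selects an owner $x$ and flips only the bit of one item $v\in A(x)$.

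**Lemma 5.** *For every unfinished population, the increases of $\Phi$ caused by all possible moves sum to at least $(\ln k)/9$.*

*Proof.* A move that brings a good solution into the population raises $\Phi$ by at least $\ln k$. We may therefore assume that there is no such move.

For a move $(x,v)$, let $\eta=y(x+v)-y(x)$, and mark quantities after the move by a prime. Some member of the new population weakly dominates $x+v$. Hence

$$S'_l\ \ge\ S_j+\eta-(l-j)\qquad\text{for all }j\in I(x)\text{ and }l\ge|x|+1. \tag{8}$$

Taking $l=j+1$ gives $U'-U\ge\Delta(x,v)$, where

$$\Delta(x,v)=\sum_{j\in I(x)}e^{\alpha(j+1)}\big(S_j-S_{j+1}+\eta-1\big)^+.$$

By Lemma 4(c), the average of $\eta-1$ over $A(x)$ is non-negative. Therefore

$$\sum_{v\in A(x)}\Delta(x,v)\ge k\,d_x,\qquad\text{where }d_x=\sum_{j\in I(x)}e^{\alpha(j+1)}(S_j-S_{j+1})^+. \tag{9}$$

Summing over all owners,

$$\sum_xd_x=\sum_{j\ge0}(e^\alpha u_j-u_{j+1})^+\ \ge\ \max\{\alpha U,\ M\}. \tag{10}$$

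The bound $\alpha U$ follows by dropping the positive parts. The bound $M$ follows by telescoping from an index with $u_j=M$. We now consider two cases.

(1) Some move has $M'>U$. It raises $\ln M$ by more than $\ln(U/M)$. By Eqs. (9) and (10) and the subadditivity of $t\mapsto\ln(1+t)$, the increases of $\ln U$ sum to at least $\ln(1+kM/U)$. The total is at least $\ln k$.

(2) Every move has $M'\le U$. We claim that each owner $x$ satisfies

$$\sum_{v\in A(x)}\ln\frac{U'}U\ \ge\ \frac k9\min\Big\{\frac{d_x}U,\ \alpha\Big\}. \tag{11}$$

We use $\ln(1+t)\ge t/3$ for $t\in[0,3]$. If $|I(x)|=1$, then $\Delta(x,v)\le M'\le U$, and Eq. (11) follows from Eq. (9).

Suppose that $|I(x)|\ge2$. Let $J=I(x)\setminus\{|x|\}$ and $\omega=\sum_{j\in J}e^{\alpha j}$. Since $S_j-S_{j+1}\le1$, we have $d_x\le(1+e^\alpha)\omega\le3\omega$. For a move with $\eta>0$, apply Eq. (8) to all $j\in J$, first with $l=j$ and then with $l=j+\lfloor\eta/2\rfloor$. This gives

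$$U'\ge U+\omega\eta\qquad\text{and}\qquad U'\ \ge\ \omega\,e^{\alpha\lfloor\eta/2\rfloor}\,\frac\eta2\ \ge\ \frac{\omega\eta}3\,e^{\alpha\eta/2}.$$

Use the first bound if $\omega\eta\le3U$, and the second otherwise. In both cases,

$$\ln\frac{U'}U\ \ge\ \eta\,\min\Big\{\frac{\omega}{3U},\ \frac\alpha2\Big\}.$$

This also holds trivially for $\eta\le0$. Summing over $v$ and using Lemma 4(c) proves Eq. (11).

Finally, sum Eq. (11) over all owners. By Eq. (10), the result is at least $k\alpha/9=(\ln k)/9$. $\square$

**Proof of Theorem 2.** Suppose first that $P$ contains $\mathbf 0$, which is never removed. We have $|P|\le K+1$, with $K=n$ for the GSEMO. Different moves are disjoint events, each of probability at least $1/(en(K+1))$.

By Lemma 5, $\Phi$ grows by at least $(\ln k)/(9en(K+1))$ in expectation in each iteration with an unfinished population. Its total increase is at most $35\ln k+2\ln(1/\gamma)$. The expected time to obtain a good solution is therefore at most

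$$9en(K+1)\big(35+2\log_k(1/\gamma)\big).$$

For the other term of $L$, let $j$ be the largest index with $S_j>0$. By Lemma 4(c), its owner has a move with $\eta\ge1$. This move either brings in a good solution or makes $S_{j+1}$ positive. Since $j<8k$, the expected time is also at most $8k\cdot en(K+1)$. Together these bounds give $O(nKL)$.

The GSEMO must first find $\mathbf 0$, which is covered by Lemma 1 of Qian (2019). Indeed, if the smallest size in $P$ is $i\ge1$, it never increases, and it decreases with probability at least $i/(en(n+1))$. This phase takes $O(n^2\log n)$ expected time. $\square$

### 4.2 Lower Bounds for the GSEMO

For $\gamma\ge k^{-O(1)}$, Theorem 2 gives $O(n^2\log n)$ and $O(nK)$. The next theorem shows that the first bound is tight for $k\le n^{1-\Omega(1)}$ and the second for $k\le n/8$. In particular, the GSEMO cannot match Theorem 1.

**Theorem 3.** *Let $2\le k\le n/8$. There are instances with $\gamma=1$ on which the expected running time to achieve Eq. (2) is (a) $\Omega(n^2\log(n/k))$ for the GSEMO, and (b) $\Omega(nK)$ for GSEMO$_K$.*

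The instance for (a) behaves like the OneMinMax benchmark. Doerr et al. (2025) proved an $\Omega(n^2\log n)$ bound for covering the Pareto front of that benchmark, also by showing that the population becomes large.

*Proof.* (a) Let $c=0$ and $g(x)=k+|x\cap\{v_1\}|$. If $|x'|>|x|$, then $f_1(x')/f_1(x)\ge\frac k{k-1}\cdot\frac k{k+1}>1$. Solutions of different sizes are thus incomparable, and a size that appears in $P$ stays there. We bound the time until the smallest size $i$ in $P$ is at most $k$.

To lower $i$ by $l\ge1$, a parent of size $i+d$ must lose at least $d+l$ items. The probability of such a drop is at most

$$\frac1{|P|}\sum_{d=0}^{n-i}\binom{i+d}{d+l}n^{-(d+l)}\ \le\ \frac1{|P|}\sum_{d\ge0}\frac{i(1+d)}{n\,d!\,l!}=\frac{2e\,i}{n\,|P|\,l!}. \tag{12}$$

Some drop occurs with probability at least $i/(en|P|)$. Given that a drop occurs, its expected length is therefore at most $2e^3<41$.

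The initial size is at least $n/2$ with probability at least $1/2$. Given this, by Markov's inequality, the first $\lfloor n/328\rfloor$ drops have total length at most $n/4$ with probability at least $1/2$. Each drop adds a new size to $P$. So with probability at least $1/4$, the run reaches a state with $i\ge n/4$ and $|P|>n/328$.

Let $\mathcal H_i$ be the $i$-th harmonic number. For $1\le l\le i$, we have $\mathcal H_i-\mathcal H_{i-l}\le l/(i-l+1)\le l^2/i$. From that state on, Eq. (12) shows that $\mathcal H_i$ decreases by $O(1/n^2)$ in expectation per iteration. It must decrease by at least $\ln(n/(6k))=\Omega(\log(n/k))$ in total. This proves (a).

(b) Fix a set $O$ of $k$ items with $v_1\notin O$. Let $g(x)=|x\cap O|$, let $c(v_1)=2k^22^n$, and let all other costs be 0. Eq. (2) requires a feasible $x$ with $g(x)>k/2$. Let $T$ be the running time and $P_t$ the population at time $t$.

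Let $g_j$ be the largest value of $g$ among the solutions of size at most $j$ generated so far, and put

$$Q=\sum_{j=0}^n16^{g_j}2^{-j}.$$

Initially $1\le Q<2$, and at time $T$ we have $Q\ge2^k$.

Suppose that a parent $x$ of size $i$ has $l$ of its bits in $O\cup x$ flipped. If $l=0$, then $Q$ does not change. Each value $l\ge1$ has probability at most $(k+i)/(n\,l!)$. The offspring then has size at least $i-l$ and $g$-value at most $g_i+l$, so $Q$ grows by at most $2\cdot32^l\,16^{g_i}2^{-i}$. The expected increase of $Q$ is thus at most

$$\frac{2e^{32}}{n|P|}\sum_{i=0}^n(k+i)16^{g_i}2^{-i}\ \le\ \frac{2e^{32}}{n|P|}\Big(5kQ+\sum_{i>4k}(k+i)2^{4k-i}\Big)\ \le\ \frac{22e^{32}k}{n|P|}\,Q.$$

Hence $\ln Q$ grows by $O(k/(n|P|))$ in expectation per iteration. It must grow by at least $(k-1)\ln2$, so there is an absolute constant $\delta\in(0,1)$ with

$$\mathbb E\Big[\sum_{t<T}\frac1{|P_t|}\Big]\ \ge\ \delta n. \tag{13}$$

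It remains to show that the population is large during most of this sum. Call a solution *cheap* if it avoids $v_1$. The first term of $f_1$ lies in $[0,k2^n]$, while $c(\mathbf 1)/k=2k2^n$. So a cheap solution can be weakly dominated only by a cheap solution of the same size. The number of cheap members therefore never decreases.

Let $p=\lceil\delta K/12\rceil$. While there are fewer than $p$ cheap members, the smallest size $i$ without one satisfies $1\le i\le K/12$. Adding any new item other than $v_1$ to the cheap member of size $i-1$ fills this size. This has probability at least $1/(6|P|)$. Such iterations thus contribute at most $6(p-1)\le\delta n/2$ to the left side of Eq. (13). Every other iteration contributes at most $1/p$. It follows that $\mathbb E[T]\ge p\,\delta n/2=\Omega(nK)$. $\square$

## 5 Conclusion

For maximizing a monotone approximately submodular function minus a modular function under a size constraint, the guarantee $(1-e^{-\gamma})g(x^*)-c(x^*)$ does not require knowledge of $\gamma$. A restarted (1+1)-EA attains it with a nearly linear expected number of evaluations whenever $1/\gamma$ is polynomially bounded. For $\gamma\ge k^{-O(1)}$, the GSEMO of Qian (2019) attains it in $O(n^2\log n)$ expected time, and the variant used in Qian's experiments in $O(nk)$.

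Some questions remain open. The bound of Theorem 1 grows with $\log(1/\gamma)$, so for extremely small known $\gamma$ the distorted greedy algorithm is still faster. We do not know whether this dependence can be removed, or whether $O(n^2\log n)$ is tight for the GSEMO when $k$ is close to $n$. Our results count evaluations, and we report no experiments. A practical version of the GEEA would need a more compact representation of its guesses.
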